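# Sharp bounds for the width of Kolmogorov superpositions using sparse grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many terms a Kolmogorov superposition needs to represent a Korobov function of $d$ variables when its outer functions have smoothness $\alpha<2$. For a generic function the answer lies between two bounds of the form $(C/(2-\alpha))^{d-1}$. It grows exponentially with $d$ for every $\alpha>3/2$, even if the inner functions are arbitrary bounded functions adapted to the target.

## 1. Introduction

Two kinds of structure are commonly invoked to explain why neural networks cope with many variables. The first is *compositionality*: the target is built from functions of few variables arranged along a tree [14]. The second is *mixed smoothness*. Montanelli and Du [12] used sparse grids to show that deep ReLU networks of size $\epsilon^{-1/2}$, up to logarithmic factors, approximate the Korobov space $X^{2,\infty}$ to accuracy $\epsilon$; see [1, 20] for later refinements. They offered this as an alternative to compositionality, while noting that their networks look compositional too. This suggests a quantitative question: *how many compositional functions does it take to make one Korobov function?*

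We study it for exact representations of the form
$$
f(\boldsymbol x)=\sum_{m=1}^M g_m\Big(\sum_{j=1}^d\psi_{m,j}(x_j)\Big),\qquad \boldsymbol x\in\Omega=[0,1]^d. \tag{1.1}
$$
Each term is compositional, since the inner sum can be computed along a binary tree. The $\psi_{m,j}$ are the *inner* functions, the $g_m$ are the *outer* functions, and $M$ is the *width*.

Kolmogorov [7] proved that width $2d+1$ suffices for all continuous $f$, with fixed continuous inner functions. Sternfeld [16] showed that this is optimal in that setting. The outer functions, however, are very rough [4], and for approximation their smoothness is decisive: if $g_m\in C^\alpha$, then linear splines with $D$ pieces reproduce them with error $\mathcal O(D^{-\alpha})$.

The rates obtained from (1.1) in [8, 13], and for Kolmogorov–Arnold networks in [10], take regularity of the outer functions as a hypothesis. Schmidt-Hieber [15] derived it from the smoothness of $f$ by allowing discontinuous inner functions, with an exponent of order $1/d$. On the negative side, Vitushkin's entropy method [17] limits the smoothness of the constituents. It does not see the width, which changes the entropy only by a constant factor. For rough inner functions, we know of no lower bound on the width that is more than linear in $d$. Table 1 summarizes the situation.

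**Table 1.** *Exact representations of the form (1.1). "Fixed" means independent of $f$, and $c$, $C$ are absolute constants.*

| Targets | Inner functions | Outer functions | Width | Reference |
|---|---|---|---|---|
| continuous | continuous, fixed | continuous | $2d+1$ | [7, 16] |
| $\beta$-Hölder, $\beta\le1$ | discontinuous, fixed | Hölder exponent $\frac{\beta\log 2}{d\log 3}$ | $1$ | [15] |
| analytic | $C^1$, fixed | continuous | no finite width | [18] |
| $X^{2,\infty}$ | discontinuous, fixed | $C^\alpha$, $\alpha<2$ | $\le\big(\frac{C}{2-\alpha}\big)^{d-1}$ | Theorem 1 |
| $X^{1,\infty}$ | continuous, fixed | $C^\alpha$, $\alpha<1$ | $\le\big(\frac{C}{1-\alpha}\big)^{d}\log\frac2{1-\alpha}$ | Theorem 2 |
| generic in $X^{r,\infty}$, $r=1,2$ | bounded, may depend on $f$ | $C^\alpha$, $\alpha<r$ | $\ge\big(\frac{c}{r-\alpha}\big)^{d-1}$ | Theorem 3 |

Let $M(f,\alpha)$ be the least width of a representation (1.1) with bounded inner functions and $C^\alpha$ outer functions. We will show that a generic $f\in X^{2,\infty}$, in the sense of Baire, satisfies
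$$
\Big(\frac{c}{2-\alpha}\Big)^{d-1}\le M(f,\alpha)\le\Big(\frac{C}{2-\alpha}\Big)^{d-1},\qquad 0<\alpha<2, \tag{1.2}
$$
and that $M(f,\alpha)=e^{\Theta(d)}$ for each fixed $\alpha\in(3/2,2)$. The upper bound holds for every $f$, with fixed inner functions.

Superpositions therefore come arbitrarily close to the sparse grid exponent $2$, but the curse of dimensionality then reappears in the width. The power $d-1$ in (1.2) has the same origin as the logarithmic factors of sparse grids: it is the dimension of the set of levels $|\boldsymbol l|_1=n$.

Section 2 collects the background material. The upper bounds are in Section 3, and the lower bounds, which are the main contribution, are in Section 4.

## 2. Korobov spaces and outer functions

### 2.1. Korobov spaces and the hierarchical basis

Throughout, $d\ge2$. For $r\in\{1,2\}$, let $X^{r,\infty}$ be the Banach space of continuous functions on $\Omega$ that vanish on $\partial\Omega$ and have finite norm
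$$
\|f\|=\max_{|\boldsymbol k|_\infty\le r}\|D^{\boldsymbol k}f\|_\infty .
$$
Write $\phi_{l,i}(x)=\max(0,1-|2^lx-i|)$ and $\phi_{\boldsymbol l,\boldsymbol i}(\boldsymbol x)=\prod_j\phi_{l_j,i_j}(x_j)$. Every $f\in X^{2,\infty}$ has a uniformly convergent expansion [3, Lemmas 3.2 and 3.3]
$$
f=\sum_{\boldsymbol l\ge\boldsymbol 1}\sum_{\boldsymbol i}v_{\boldsymbol l,\boldsymbol i}\,\phi_{\boldsymbol l,\boldsymbol i},\qquad |v_{\boldsymbol l,\boldsymbol i}|\le2^{-2|\boldsymbol l|_1}\|f\|, \tag{2.1}
$$
where $i_j$ runs over the odd integers in $(0,2^{l_j})$.

### 2.2. Outer functions

For $0<\alpha\le1$, $C^\alpha$ consists of the bounded $\alpha$-Hölder functions on $\mathbb R$. For $1<\alpha\le2$, it consists of the bounded functions whose derivative is in $C^{\alpha-1}$.

We use two elementary facts. If $I_D$ denotes piecewise linear interpolation on $D$ equal subintervals of $[0,1]$, then
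$$
|g-I_Dg|\le CD^{-\alpha}\|g\|_{C^\alpha}\quad\text{on }[0,1]. \tag{2.2}
$$
If $h\le1$ and $\|g^{(k)}\|_\infty\le ah^{-k}$ for $k=0,1,2$, then
$$
\|g\|_{C^\alpha}\le Cah^{-\alpha}. \tag{2.3}
$$

### 2.3. Reading binary digits with smooth functions

Both bounds in (1.2) use a Cantor set with thin gaps. For a binary sequence $b$ and an integer $l\ge0$, put
$$
z(b)=\frac18+\sum_{i\ge1}\frac{2^{-i}}{i}\,b_i\in\Big[\frac18,\frac56\Big],\qquad h_l=\frac{2^{-l}}{(l+1)^2}.
$$

**Proposition 1.** *For each $l\ge0$ there are smooth functions $\chi_\beta:\mathbb R\to[0,1]$, $\beta\in\{0,1\}^l$, with disjoint supports in $(0,1)$, such that $\chi_\beta(z(b))=1$ whenever $b$ begins with $\beta$, and $\|\chi_\beta^{(k)}\|_\infty\le Ch_l^{-k}$ for $k\le2$.*

*Proof.* If $b$ and $b'$ first differ at an index $i\le l$, with $b_i=1$, then
$$
z(b)-z(b')\ge \frac{2^{-i}}{i}-\frac{2^{-i}}{i+1}\ge h_l .
$$
The convex hulls of the sets $\{z(b):b\text{ begins with }\beta\}$ are therefore at least $h_l$ apart. Take the indicator functions of their $h_l/20$-neighborhoods and mollify at radius $h_l/20$. ∎

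## 3. Upper bounds using sparse grids

As in [15], each inner sum interleaves the binary digits of the variables. We use many interleavings, much as the combination technique [5] uses many full grids. To get past $\alpha=1$, we also expand the hat functions in digits. The outer functions then have zero derivative on a Cantor set without being constant on it, in the spirit of Whitney's example [19].

### 3.1. Expanding hat functions in digits

Write $x=\sum_{p\ge1}b_p(x)2^{-p}$, using terminating expansions for dyadic $x<1$. At level $l$, only the hat function with index $i=1+\sum_{p<l}b_p(x)2^{l-p}$ can be nonzero at $x$. Let $y=\sum_{k\ge1}b_{l+k}(x)2^{-k}$. This hat function equals $y$ if $b_l(x)=0$ and $1-y$ otherwise, that is,
$$
\phi_{l,i}(x)=\sum_{k\ge1}2^{-k}\,|b_l(x)-b_{l+k}(x)|.
$$
Substituting into (2.1) gives an absolutely convergent series
$$
f=\sum_{\boldsymbol l,\boldsymbol k\ge\boldsymbol 1}T_{\boldsymbol l,\boldsymbol k},\qquad |T_{\boldsymbol l,\boldsymbol k}|\le2^{-t}\|f\|,\qquad t=2|\boldsymbol l|_1+|\boldsymbol k|_1 . \tag{3.1}
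$$
The term $T_{\boldsymbol l,\boldsymbol k}$ depends only on the digits $b_p(x_j)$ with $(j,p)$ in
$$
S_{\boldsymbol l,\boldsymbol k}=\{(j,p):p\le l_j\ \text{ or }\ p=l_j+k_j\}.
$$

### 3.2. Ordering the digits

**Proposition 2.** *Let $0<\alpha<2$. There are at most $(C/(2-\alpha))^{d-1}$ enumerations of $\{1,\dots,d\}\times\{1,2,\dots\}$ such that each set $S_{\boldsymbol l,\boldsymbol k}$ lies within the first $(1-\alpha/4)t+d$ entries of one of them.*

*Proof.* Let $s_0$ be the largest power of two not exceeding $\min(1,2-\alpha)$. An enumeration is specified by a power of two $s\in[s_0,1]$, residues $\boldsymbol e\in\{0,\dots,15\}^d$, and vectors $\boldsymbol a,\boldsymbol c$ of positive integers with
$$
|\boldsymbol c|_1=2d,\qquad |\boldsymbol a|_1=\begin{cases}4d/s-d,&s>s_0,\\ 4d/s+d,&s=s_0.\end{cases}
$$
For an integer $t\ge1$, put $\tau=st/(8d)$ and
$$
S(t)=\{(j,p):p\le a_j\tau\}\cup\{(j,p):p\le(a_j+8c_j)\tau,\ \ p\equiv e_j \bmod 16\}.
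$$
These sets increase with $t$ and exhaust all pairs. Enumerate the pairs in order of first appearance. Then $S(t)$ is an initial segment, and
$$
|S(t)|\le\big(|\boldsymbol a|_1+\tfrac12|\boldsymbol c|_1\big)\tau+d\le\frac t2+\frac{s_0t}4+d\le\Big(1-\frac\alpha4\Big)t+d .
$$

Given $\boldsymbol l$ and $\boldsymbol k$, take the smallest admissible $s$ with $|\boldsymbol k|_1\le st$. Then $\sum_j\lceil k_j/(8\tau)\rceil\le2d$. We always have $|\boldsymbol l|_1\le t/2$, so $\sum_j\lceil l_j/\tau\rceil\le4d/s+d$. If $s>s_0$, minimality gives $|\boldsymbol l|_1<t/2-st/4$, and this sum is at most $4d/s-d$. We may therefore choose $a_j\ge l_j/\tau$, $c_j\ge k_j/(8\tau)$ and $e_j\equiv l_j+k_j$, which gives $S_{\boldsymbol l,\boldsymbol k}\subset S(t)$.

There are $16^d$ choices of $\boldsymbol e$ and at most $4^d$ choices of $\boldsymbol c$. There are $\binom{|\boldsymbol a|_1-1}{d-1}\le(10e/s)^{d-1}$ choices of $\boldsymbol a$. Summing over $s$ and using $1/s_0\le2/(2-\alpha)$ gives the stated count. ∎

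### 3.3. Representing Korobov functions

**Theorem 1.** *Let $0<\alpha<2$. There are bounded inner functions, independent of $f$, with which every $f\in X^{2,\infty}$ has a representation (1.1) of width at most $(C/(2-\alpha))^{d-1}$, where $C$ is absolute. The outer functions belong to $C^\alpha$ and depend linearly and boundedly on $f$.*

*Proof.* Let $\pi_m(j,p)$ be the position of $(j,p)$ in the $m$th enumeration, and set
$$
\psi_{m,j}(x)=\frac1{8d}+\sum_{p\ge1}\frac{2^{-\pi_m(j,p)}}{\pi_m(j,p)}\,b_p(x).
$$
Then $q_m(\boldsymbol x)=\sum_j\psi_{m,j}(x_j)$ equals $z(b)$, where $b$ lists the digits of $\boldsymbol x$ in that order.

Assign each pair $(\boldsymbol l,\boldsymbol k)$ to an enumeration $m$ provided by Proposition 2. The term $T_{\boldsymbol l,\boldsymbol k}$ is a function of the first $n=\lfloor(1-\alpha/4)t+d\rfloor$ entries of $b$. Hence
$$
T_{\boldsymbol l,\boldsymbol k}=G_{\boldsymbol l,\boldsymbol k}(q_m),\qquad G_{\boldsymbol l,\boldsymbol k}=\sum_{\beta\in\{0,1\}^n}T_{\boldsymbol l,\boldsymbol k}(\beta)\chi_\beta .
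$$
By (2.3) and (3.1),
$$
\|G_{\boldsymbol l,\boldsymbol k}\|_{C^\alpha}\le C2^{-t}h_n^{-\alpha}\|f\|\le C(d)\,t^4\,2^{-(1-\alpha/2)^2t}\|f\|.
$$
At most $t^{2d}$ pairs share a value of $t$, so these norms are summable. Take $g_m$ to be the sum of the $G_{\boldsymbol l,\boldsymbol k}$ assigned to $m$. ∎

These inner functions jump at dyadic rationals. For $\alpha<1$ continuous ones are available, even for the larger space $X^{1,\infty}$. The proof of the next theorem is in Appendix A.

**Theorem 2.** *Let $0<\alpha<1$. There are inner functions, independent of $f$ and Hölder continuous with every exponent below $1$, with which every $f\in X^{1,\infty}$ has a representation (1.1) with $C^\alpha$ outer functions and width at most $(C/(1-\alpha))^d\log(2/(1-\alpha))$, where $C$ is absolute.*

## 4. Lower bounds

At amplitude $2^{-rn}$, an outer function of smoothness close to $r$ can read only slightly more than $n$ digits. We show that, at a typical point, one term can consequently serve only levels $\boldsymbol l=n\boldsymbol\theta$ that are close to each other.

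The difficulty is that different terms may cancel. We remove their large, coarse parts by a projection and bound what is left. A related use of bounded coefficients appears in the study of matrix rigidity [11], and the passage from counting to Baire category is classical in this subject [17].

### 4.1. Reduction to a partition problem

Fix $r\in\{1,2\}$ and $0<\alpha<r$, and put $\kappa=2(r-\alpha)$. Let $\Theta$ be a finite set of rational vectors satisfying
$$
\theta_j\ge0,\qquad|\boldsymbol\theta|_1=1,\qquad\max_j\theta_j<1-\kappa. \tag{4.1}
$$
Call a nonempty subset $T\subset\Theta$ *spread* if
$$
\nu(T):=\sum_{j=1}^d\max_{\boldsymbol\theta\in T}\theta_j>\frac r\alpha+\kappa|T|.
$$

**Proposition 3.** *Suppose that every partition of $\Theta$ into at most $M$ classes has a class containing a spread subset. Then $\{f\in X^{r,\infty}:M(f,\alpha)\le M\}$ is meagre.*

*Proof.* After an affine change of variable in each $g_m$, we may assume $0\le\psi_{m,j}\le1/d$. Let $\mathcal K_N$ be the set of $f\in X^{r,\infty}$ having such a representation with all $\|g_m\|_{C^\alpha}\le N$. It suffices to show that $\mathcal K_N$ is nowhere dense. Suppose instead that its closure contains a ball centered at $f_0$.

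Let $n\to\infty$ through multiples of a common denominator of $\Theta$. Constants may depend on the data fixed so far, but not on $n$. We write $u\lessapprox v$ if $u\le n^Cv$ for large $n$.

*Step 1: a random target.* Put $L=\max_{\boldsymbol\theta,j}n\theta_j$, and give $\Gamma=(\{0,1\}^L)^d$ the uniform probability measure $\mu$. We identify $\Gamma$ with a product grid in $\Omega$ by padding each word with zeros and applying $z$.

A *$\boldsymbol\theta$-box* is a subset of $\Gamma$ obtained by prescribing the first $n\theta_j$ digits of the $j$th word, for every $j$. There are $2^n$ of them, each of measure $2^{-n}$. With independent standard Gaussians $\xi_B$, set
$$
F=\sum_{\boldsymbol\theta\in\Theta}F_{\boldsymbol\theta},\qquad F_{\boldsymbol\theta}=\sum_{\boldsymbol\theta\text{-boxes }B}\xi_B\mathbf 1_B .
$$
Extend $F$ to $\Omega$ by replacing each $\mathbf 1_B$ with the corresponding tensor product of the functions $\chi_\beta$.

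With probability at least $1/2$, all $|\xi_B|\le n$, and then $\|F\|\lessapprox2^{rn}$ by Proposition 1. On this event $f_0+F/\lambda$ lies in the closure of $\mathcal K_N$, for a deterministic $\lambda=n^C2^{rn}$. So there are outer functions $g_m$ and inner sums $q_m=\sum_j\psi_{m,j}(x_j)\in[0,1]$ with
$$
\Big|\lambda f_0+F-\sum_mg_m(q_m)\Big|\le\frac2n\ \text{ on }\Gamma,\qquad\|g_m\|_{C^\alpha}\le N\lambda. \tag{4.2}
$$

We can achieve error $1/n$ first. Hence (4.2) still holds after each $\psi_{m,j}$ is rounded down to a multiple of $2^{-C'n}$, for a suitable $C'$. Only $Md2^L$ values of the inner functions matter on $\Gamma$. There are thus at most $\exp(n^22^L)$ rounded tuples $q=(q_1,\dots,q_M)$.

We shall prove that, for each fixed $q$,
$$
\mathbb P\big(\text{some }g_1,\dots,g_M\text{ satisfy (4.2)}\big)\le2\exp\big(-n^{-C}2^{(1-\kappa)n}\big). \tag{4.3}
$$
Since $L/n$ is a constant smaller than $1-\kappa$, a union bound then contradicts the probability $1/2$ above.

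*Step 2: splitting the outer functions.* Let $D_0=\lceil2^n/n\rceil$. By (2.2), we can choose a multiple $D\lessapprox2^{rn/\alpha}$ of $D_0$ such that $|g_m-I_Dg_m|\le1/n$. Also
$$
|I_Dg_m-I_{D_0}g_m|\le a:=CN\lambda D_0^{-\alpha},\qquad 1\le a\lessapprox2^{\kappa n/2}.
$$

Partition $\Gamma$ into the *cells* of $q_m$, the preimages of the $D$ intervals of the fine grid. Let $\omega_m:\Gamma\to[0,1]$ give the relative position of $q_m$ within its interval. Define $\mathcal U$ as the set of functions
$$
u=\sum_m\ \sum_{\text{cells }Z\text{ of }q_m}\big(y_{m,Z}\,\omega_m+y'_{m,Z}(1-\omega_m)\big)\mathbf 1_Z,\qquad|y_{m,Z}|,\,|y'_{m,Z}|\le a .
$$
These functions satisfy $|u|\le Ma$, and $\sum_m(I_Dg_m-I_{D_0}g_m)(q_m)$ is one of them. The coarse part $\sum_m(I_{D_0}g_m)(q_m)$ lies in a space of dimension at most $M(D_0+1)$ that depends only on $q$.

*Step 3: some level is badly served.* Put $H=na^2$. Call a box $B$ *heavy* for a cell $Z$ if $\mu(Z\cap B)>\mu(Z)/H$. Let $E_m(\boldsymbol\theta)$ be the union of the sets $Z\cap B$, over the cells $Z$ of $q_m$ and their heavy $\boldsymbol\theta$-boxes $B$.

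A cell has at most $H$ heavy $\boldsymbol\theta$-boxes. An intersection of boxes, one for each $\boldsymbol\theta\in T$, has measure at most $2^{-n\nu(T)}$. Therefore
$$
\mu\Big(\bigcap_{\boldsymbol\theta\in T}E_m(\boldsymbol\theta)\Big)\le DH^{|T|}2^{-n\nu(T)}\lessapprox2^{n(r/\alpha+\kappa|T|-\nu(T))}.
$$
For spread $T$ this tends to zero, uniformly in $q$. For large $n$, the union of these intersections over all $m$ and all spread $T$ has measure below $1/2$.

Take a point outside this union. Suppose that for every $\boldsymbol\theta$ it belonged to some $E_m(\boldsymbol\theta)$. Assigning $\boldsymbol\theta$ to such an $m$ would then partition $\Theta$ into classes without spread subsets, contrary to the hypothesis. Consequently there is a $\boldsymbol\theta$, depending only on $q$, for which
$$
G=\Gamma\setminus\bigcup_mE_m(\boldsymbol\theta)\quad\text{has}\quad\mu(G)\ge c_0:=\frac1{2|\Theta|}.
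$$
If $Z\cap B$ meets $G$, then the $\boldsymbol\theta$-box $B$ is not heavy for $Z$. So every cell $Z$ of every $q_m$ satisfies
$$
\sum_{\boldsymbol\theta\text{-boxes }B}\mu(Z\cap B\cap G)^2\le\mu(Z)^2/H. \tag{4.4}
$$

*Step 4: the probability estimate.* Condition on the Gaussians attached to all $\boldsymbol\theta'\ne\boldsymbol\theta$. Let $W$ be spanned by the coarse space of Step 2 and the function $\lambda f_0+F-F_{\boldsymbol\theta}$, which is now fixed. Then $\dim W=o(2^n)$, and (4.2) implies
$$
F_{\boldsymbol\theta}=w+u+e,\qquad w\in W,\quad u\in\mathcal U,\quad|e|\le(M+2)/n. \tag{4.5}
$$

Let $\mathcal B$ be the set of $\boldsymbol\theta$-boxes with $\mu(B\cap G)\ge c_02^{-n-1}$. Since $\mu(G)\ge c_0$, we have $|\mathcal B|\ge c_02^{n-1}$. For a function $v$ on $\Gamma$, let $\mathcal Av\in\mathbb R^{\mathcal B}$ list its averages over the sets $B\cap G$. Then $\mathcal AF_{\boldsymbol\theta}=\xi:=(\xi_B)_{B\in\mathcal B}$.

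Let $\Pi$ be the orthogonal projection onto $(\mathcal AW)^\perp$. Its rank $k$ is at least $c_02^{n-2}$ for large $n$. From (4.5),
$$
\|\Pi\xi\|_2^2\le Y+C\,\frac{2^{n/2}}{n}\|\Pi\xi\|_2,\qquad Y:=\sup_{u\in\mathcal U}\langle\Pi\xi,\mathcal Au\rangle .
$$
For large $n$, it follows that either $\|\Pi\xi\|_2^2<k/2$ or $Y\ge k/4$. The first event has probability at most $e^{-k/16}$, by the Chernoff bound for a $\chi^2_k$ variable.

For the second event, let $Z$ be a cell and $0\le\omega\le1$. By (4.4),
$$
\|\mathcal A(\omega\mathbf 1_Z)\|_2\le\frac{2^{n+1}\mu(Z)}{c_0\sqrt H}.
$$
Since $\mathbb E|\langle\Pi\xi,v\rangle|\le\|v\|_2$ for every vector $v$, summing over $m$ and $Z$ gives
$$
\mathbb EY\le\frac{4Ma\,2^n}{c_0\sqrt H}=\frac{4M2^n}{c_0\sqrt n}\le\frac k8 .
$$

A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2K^2)}$ [2, Th. 5.6]. Here $Y$ is Lipschitz in $\xi$ with $K=Ma2^{n/2}$, so
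$$
\mathbb P(Y\ge k/4)\le\exp(-c\,2^n/a^2).
$$
Together with $1\le a^2\lessapprox2^{\kappa n}$, this proves (4.3). ∎

### 4.2. Counting the classes

**Theorem 3.** *Let $r\in\{1,2\}$ and $0<\alpha<r$. Every $f\in X^{r,\infty}$ outside a meagre set satisfies*
$$
M(f,\alpha)\ge\big(48(r-\alpha)\big)^{-(d-1)}. \tag{4.6}
$$
*If $\alpha>r-1/2$, there are $Q$ and $d_0$, depending only on $r$ and $\alpha$, such that for $d\ge d_0$ every $f$ outside a meagre set also satisfies*
$$
M(f,\alpha)\ge2^{\lfloor d/Q\rfloor}. \tag{4.7}
$$

*Proof.* For (4.6) we may assume $r-\alpha<1/8$, since the bound is trivial otherwise. Let $\Theta$ consist of the nonnegative vectors in $N^{-1}\mathbb Z^d$ with sum $1$ and entries at most $3/4$. Then (4.1) holds. As $N\to\infty$,
$$
|\Theta|\sim(1-d\,4^{1-d})\frac{N^{d-1}}{(d-1)!},\qquad\text{where }1-d\,4^{1-d}\ge\frac12 .
$$

For a pair we have $\nu(\{\boldsymbol\theta,\boldsymbol\theta'\})=1+\frac12|\boldsymbol\theta-\boldsymbol\theta'|_1$. If the pair is not spread, then
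$$
|\boldsymbol\theta-\boldsymbol\theta'|_1\le2(r-\alpha)(4+1/\alpha)\le12(r-\alpha).
$$
A vector of $\Theta$ is determined by its first $d-1$ entries. Counting lattice points in an $\ell^1$ ball, a class without spread pairs has at most
$$
(1+o(1))\frac{(24(r-\alpha)N)^{d-1}}{(d-1)!}
$$
elements. Proposition 3 therefore applies, for large $N$, whenever $M<\frac12(24(r-\alpha))^{1-d}$. This gives (4.6).

For (4.7), put $\eta=(1-\kappa)/2>0$ and fix an integer $s>r/(\alpha\eta)$. Let $Q=s\lceil4^{1/\eta}\rceil$ and $k=\lfloor d/Q\rfloor$, and take $d$ so large that $1/k<1-\kappa$. Form $k$ disjoint groups of $Q$ coordinates. Let $\Theta$ consist of the $Q^k$ vectors that put mass $1/k$ on one coordinate of each group.

Suppose a class has more than $2^{-k}Q^k$ members. We select $s$ of them successively. At each stage, at most $s$ coordinates per group have been used. The number of vectors that reuse at least $\eta k$ coordinates is therefore at most
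$$
2^k(s/Q)^{\eta k}Q^k\le2^{-k}Q^k .
$$
So the class always contains a vector that brings more than $(1-\eta)k$ new coordinates. The selected set $T$ satisfies
$$
\nu(T)\ge(1-\eta)s=\kappa s+\eta s>\kappa s+r/\alpha,
$$
and is spread. Proposition 3 thus applies whenever $M<2^k$. ∎

Since $M(f,\alpha)$ is nondecreasing in $\alpha$, applying the theorem to rational $\alpha$ gives a single residual set on which (4.6) holds for all $\alpha$. This proves (1.2). It also shows that $M(f,2)=\infty$ for a generic $f\in X^{2,\infty}$.

## 5. Discussion

Every Korobov function is a finite sum of compositional functions whose outer constituents are almost twice differentiable. For a generic function we have found the number of terms up to a factor $C^{d-1}$. The upper bound uses fixed inner functions, whereas the lower bound lets them depend on the target, so adaptivity does not change the exponent $d-1$.

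Additivity of the inner sums entered Proposition 3 only through the count of the tuples $q$. Theorem 3 therefore also holds for sums $\sum_mg_m(q_m(\boldsymbol x))$ with any fixed bounded functions $q_m$ of all $d$ variables.

Three points are not settled here. First, the exponential lower bound for $X^{2,\infty}$ requires $\alpha>3/2$. At that value the permitted cancellation $a$ reaches $2^{n/2}$, and our argument gives nothing. Second, our continuous inner functions cover only $\alpha<1$. For $X^{1,\infty}$ they leave a gap of one factor $(1-\alpha)^{-1}$, and a logarithm, between Theorems 2 and 3. Third, the lower bounds concern the two-layer form (1.1). It would be interesting to know whether more layers can remove the exponential width.

## Appendix A. Proof of Theorem 2

As in the classical proofs [6, 7], we build the inner functions by successive modifications and then remove the error by iteration. Products are formed by polarization, as in [9], which has the 0-in-0-out property used in [12].

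Put $\delta=1-\alpha$, $\gamma=1-\delta/2$ and $N=\lceil2(d+2)/\delta\rceil$. Then
$$
\alpha(N+d+1)<\gamma(N-1). \tag{A.1}
$$
Choose an integer $R=\mathcal O(N\log N)$ with
$$
\frac\delta4\Big(1+\frac1{2N}\Big)^R\ge(d+1)(N+d+1)+1. \tag{A.2}
$$

For $\boldsymbol x,\boldsymbol y\in\Omega$, let $\Delta_Sf$ be the mixed difference of $f$ between $x_j$ and $y_j$ in the variables $j\in S$, with the other variables fixed at $x_j$. We work in the Banach space $\mathcal H\supset X^{1,\infty}$ with norm
$$
\|f\|_{\mathcal H}=\max_{S\subset\{1,\dots,d\}}\ \sup_{\boldsymbol x,\boldsymbol y}\frac{|\Delta_Sf|}{\prod_{j\in S}|x_j-y_j|^\gamma}.
$$
Below, constants may depend on $d$ and $\alpha$, but not on the large integer $t_0\ge N$.

*Splitting into full grids.* Write $f\in\mathcal H$ as the sum of its hierarchical increments $f_{\boldsymbol l}$, $\boldsymbol l\ge\boldsymbol 0$, where level $0$ interpolates at the endpoints. Up to sign, the nonzero nodal values of $f_{\boldsymbol l}$ are averages of mixed differences with steps $2^{-l_j}$ in the variables with $l_j\ge1$. Hence $\|f_{\boldsymbol l}\|_\infty\le2^{-\gamma|\boldsymbol l|_1}\|f\|_{\mathcal H}$.

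Let $t_{K+1}=t_K+\lfloor t_K/N\rfloor$, so that $1+\frac1{2N}\le t_{K+1}/t_K\le1+\frac1N$. Assign to $\boldsymbol l$ the least $K$ with $|\boldsymbol l|_1\le Nt_K$, and a vector $\boldsymbol a$ of positive integers with $|\boldsymbol a|_1=N+d$ and $\boldsymbol l\le t_K\boldsymbol a$.

Grouping gives $f=\sum_{K,\boldsymbol a}F_{K,\boldsymbol a}$, where $F_{K,\boldsymbol a}$ is piecewise multilinear on the grid of level $t_K\boldsymbol a$. We have $\|F_{K,\boldsymbol a}\|_\infty\le C\|f\|_{\mathcal H}$ for all $K$. Since $Nt_{K-1}\ge(N-1)t_K$, we also have
$$
\|F_{K,\boldsymbol a}\|_\infty\le(Nt_K+1)^d\,2^{-\gamma(N-1)t_K}\|f\|_{\mathcal H},\qquad K\ge1. \tag{A.3}
$$

*One grid.* Given paths $\Psi_j:\mathbb R\to\mathbb R^3$, define the superposition of width $4^d$
$$
\mathcal S_\Psi g(\boldsymbol x)=\sum_{\boldsymbol\sigma,\boldsymbol\sigma'\in\{0,1\}^d}(-1)^{|\boldsymbol\sigma|_1+|\boldsymbol\sigma'|_1}\,g\Big(\sum_j\big[\Psi_{j,1}+\sigma_j\Psi_{j,2}+\sigma'_j\Psi_{j,3}\big](x_j)\Big).
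$$
If $g$ has period $P$, this vanishes whenever some $\Psi_{j,2}(x_j)$ or $\Psi_{j,3}(x_j)$ lies in $P\mathbb Z$.

Fix $t=t_K$ and $\boldsymbol L=t\boldsymbol a$, and put
$$
P=2^{-t},\qquad w=2^{-d-(N+d+1)t},\qquad w_j=w\prod_{i<j}2^{L_i+1},\qquad u=\frac w{8d}.
$$
Split the indices $0\le i\le2^{L_j}$ into nine classes, according to the residues modulo $3$ of $i$ and of $\lfloor i2^{-L_j}/P\rfloor$. Fix one class $J_j$ for each $j$, and let $c_j$ be its second residue. The hat functions $\phi_{L_j,i}$, $i\in J_j$, have disjoint supports. These lie in the *blocks* $[(b-1)P,(b+1)P]$, $b\equiv c_j\bmod 3$, which are separated by gaps of length $P$.

Let $A_j$ be the continuous function that equals $iw_j$ on the support of $\phi_{L_j,i}$ for $i\in J_j$, is affine between supports, and is constant beyond them. Take $A_j=0$ if $J_j$ is empty. In the maximum norm, the path
$$
\Phi_j=\Big(A_j,\ u\sum_{i\in J_j}\phi_{L_j,i},\ u\Big)
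$$
is bounded by $P$ and is $1$-Lipschitz.

Given a $\Lambda$-Lipschitz path $\Psi_j$, we modify it as follows. On block $b$, set $\Psi'_j=\zeta_b+\Phi_j$, where $\zeta_b\in(P\mathbb Z)^3$ is nearest to $\Psi_j(bP)$. In the following gap, join the endpoint values $y$ and $y'$ by three segments, passing through $(y_1,y_2,\zeta_{b,3})$ and $(y_1',y_2',\zeta_{b,3})$, and spend time $P/3$ on each.

Since $y_2,y_2'\in P\mathbb Z$, the second or third coordinate lies in $P\mathbb Z$ throughout the gap. Each segment has length at most $3P(\Lambda+1)$, and
$$
\operatorname{Lip}\Psi'_j\le9(\Lambda+1),\qquad\|\Psi_j'-\Psi_j\|_\infty\le5P(\Lambda+1). \tag{A.4}
$$

Fix a smooth function $\rho$, supported in $(-\frac12,\frac12)$, with $\rho(s)=(8ds)^{2d}/(2d)!$ on $[0,\frac14]$. The numbers $\sum_ji_jw_j$ are distinct points of $w\mathbb Z\cap[0,P)$. Given coefficients $v_{\boldsymbol i}$ for $\boldsymbol i\in\prod_jJ_j$, set
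$$
g(s)=\sum_{\boldsymbol i}\sum_{n\in\mathbb Z}v_{\boldsymbol i}\,\rho\Big(\frac{s-\sum_ji_jw_j-nP}{w}\Big).
$$
We claim that
$$
\mathcal S_{\Psi'}g=\sum_{\boldsymbol i}v_{\boldsymbol i}\phi_{\boldsymbol L,\boldsymbol i},\qquad\|g^{(k)}\|_\infty\le Cw^{-k}\max_{\boldsymbol i}|v_{\boldsymbol i}|\quad(k\le d+1). \tag{A.5}
$$
The derivative bound holds because the bumps have disjoint supports. If some $x_j$ lies outside all the supports of its class, both sides of the identity vanish. Otherwise, the left side is a $2d$-fold difference of a polynomial of degree $2d$, with steps $u$ and $u\phi_{L_j,i_j}(x_j)$ whose sum is at most $w/4$. It therefore equals $v_{\boldsymbol i}\prod_j\phi_{L_j,i_j}(x_j)$.

*All grids.* A *family* is a choice of $\boldsymbol a$, of two residues modulo $3$ for each variable, and of a residue of $K$ modulo $R$. Within a family, obtain $\Psi^K$ from $\Psi^{K-R}$ by the modification above, starting from zero. Let $g_K$ be given by (A.5), with the nodal values of $F_{K,\boldsymbol a}$ as coefficients. Summing $\mathcal S_{\Psi^K}g_K$ over all families and all $K$ gives $f$.

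By (A.4) and interpolation, for every $\beta<1$,
$$
\|\Psi^K_j-\Psi^{K-R}_j\|_{C^\beta}\le C\,10^K2^{-(1-\beta)t_K}.
$$
Since $t_K$ grows geometrically, $\Psi^K$ converges in every such $C^\beta$ to a limit $\Psi$. For large $t_0$, the inner functions of $\mathcal S_\Psi$ and $\mathcal S_{\Psi^K}$ have $C^\gamma$ norm at most $1$. They differ in that norm by at most $\eta_K=2^{-\delta t_{K+R}/4}$.

By (2.3), (A.1), (A.3) and (A.5), the series $\sum_Kg_K$ converges in $C^\alpha$. Thus
$$
\mathcal Tf=\sum_{\text{families}}\mathcal S_\Psi\Big(\sum_Kg_K\Big)
$$
is linear in $f$ and has the form (1.1), with fixed inner functions. Its width is $36^d\binom{N+d-1}{d-1}R$, which satisfies the bound in the theorem.

It remains to invert $\mathcal T$. With $e_j=\psi_j(y_j)-\psi_j(x_j)$, we have
$$
\Delta_S\Big[g\Big(\sum_j\psi_j\Big)\Big]=\Big(\prod_{j\in S}e_j\Big)\int_{[0,1]^S}g^{(|S|)}\Big(\sum_j\psi_j(x_j)+\sum_{j\in S}s_je_j\Big)\,d\boldsymbol s .
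$$
Compare this formula for the two sets of inner functions. The products differ by at most $d\eta_K\prod_{j\in S}|x_j-y_j|^\gamma$, and the arguments of $g^{(|S|)}$ differ by at most $d\eta_K$. Using (A.5) and then (A.2),
$$
\|(\mathcal S_\Psi-\mathcal S_{\Psi^K})g_K\|_{\mathcal H}\le C\eta_K2^{(d+1)(N+d+1)t_K}\|f\|_{\mathcal H}\le C2^{-t_K}\|f\|_{\mathcal H}.
$$
Summing over the families and over $K$ gives $\|\mathcal Tf-f\|_{\mathcal H}\le C2^{-t_0}\|f\|_{\mathcal H}$. For large $t_0$, the operator $\mathcal T$ is therefore invertible on $\mathcal H$, and $f=\mathcal T(\mathcal T^{-1}f)$ is the required representation. ∎
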